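# The critical step size of a non-convex forward-backward algorithm with different inertial terms can depend on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the step size $s$ may be in László's forward-backward algorithm with limiting inertial parameters $\alpha\in(-\frac12,\frac12)$ and $\beta\in\mathbb R$. The objective is the sum of a lower semicontinuous function and a function with $L_g$-Lipschitz gradient, both possibly non-convex. Let $\ell_m$ be the critical value of $sL_g$ for convergence on all coercive Kurdyka–Łojasiewicz problems in $\mathbb R^m$. We compute $\ell_*=\lim_m\ell_m$ and determine exactly when this limit is reached in a finite dimension. Outside an explicit open set $\Omega$ of parameters, $\ell_m=\ell_*$ for all $m\ge4$. On $\Omega$, the difference $\ell_m-\ell_*$ is positive for every $m$ and lies between two decreasing geometric sequences. Hence, on $\Omega$, the smallest dimension of a counterexample with $sL_g=\ell_*+\varepsilon$ has exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$. All our counterexamples are semi-algebraic and start with zero velocity.

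**Key words:** inertial proximal-gradient algorithm; non-convex optimization; critical step size; periodic orbit; dimension dependence; Kurdyka–Łojasiewicz inequality

**AMS subject classifications:** 90C26; 90C30; 65K10

## 1 Introduction

Throughout, $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g:\mathbb R^m\to\mathbb R$ has an $L_g$-Lipschitz gradient. No convexity is assumed. For the problem
$$\inf_{x\in\mathbb R^m}F(x),\qquad F=f+g,\tag{1}$$
László [6] studied the following scheme, started from $x_{-1}=x_0$:
$$\text{(PADISNO)}\qquad\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}\in\operatorname{argmin}_y\big\{f(y)+\frac1{2s}\|y-y_n+s\nabla g(z_n)\|^2\big\}.\end{cases}$$
The argmin is nonempty when $f$ is bounded from below. As in [6], we always suppose that $\alpha_n\to\alpha\in(-\frac12,\frac12)$ and $\beta_n\to\beta\in\mathbb R$. The convergence theorem of [6] uses a Kurdyka–Łojasiewicz (KL) assumption and the restriction
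$$sL_g<\frac{1-2|\alpha|}{1+2|\beta|}.\tag{2}$$

To measure how far (2) can be relaxed, call problem (1) *admissible* if $f$ is bounded from below and $F$ is a coercive KL function. Let $\ell_m=\ell_m(\alpha,\beta)$ be the supremum of the numbers $\ell$ with the following property: on every admissible problem in $\mathbb R^m$, every sequence generated by PADISNO with $sL_g\le\ell$, $\alpha_n\to\alpha$ and $\beta_n\to\beta$ converges. Adding a coordinate that is constrained to be zero shows that $\ell_{m+1}\le\ell_m$.

We first recall the closest earlier work. The case $\beta_n\equiv0$ was treated in [2] and, for convex $f$, in [10]. PADISNO is also the one-step case of the method of Liang, Fadili and Peyré [8]. For constant parameters, optimizing the free constants in their condition gives (2) again. Pock and Sabach [13] use a bound of the same form for non-negative parameters. These conditions are sufficient ones, and none of them involves $m$.

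Periodic orbits as obstructions to convergence are best understood for the heavy-ball method on smooth strongly convex functions, starting with [7]. Goujaud, Taylor and Dieuleveut [5] construct planar cycles and, when the dimension is free, reduce all cycles to orthogonal sums of rotations. Fotopoulos et al. [4] project planar cycles to the line, and conjecture that higher dimensions produce cycles for more parameters than the plane does. Pasechnyuk-Vilensky and Takáč [11, 12] give exact criteria that are uniform in the dimension. They show that the worst rate of a stationary linear method is attained in finite dimension, except possibly at the critical rate one, which they leave open. We do not settle these questions on strongly convex functions. We answer the corresponding attainment question for PADISNO, and the answer depends on $(\alpha,\beta)$.

Put $\omega(\beta)=1-2\beta+2\beta^2$ for $\beta\in[0,1]$ and $\omega(\beta)=|1-2\beta|$ otherwise. Let
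$$\ell_+=\frac{1-2\alpha}{\omega(\beta)},\qquad \ell_-=\frac{1+2\alpha}{|1+2\beta|}\in(0,+\infty],$$
$$\boxed{\ \Omega=\Big\{(\alpha,\beta):\ \beta>0,\quad \frac{\beta}{1+2\beta+4\beta^2}<\alpha<\frac{\beta}{\max\{1+2\beta^2,\ 1-2\beta+4\beta^2\}}\Big\}\ }$$
and
$$\ell_*=\begin{cases}\sqrt{\dfrac{2\alpha}\beta-\dfrac{\alpha^2}{\beta^2}-4\alpha^2}&\text{if }(\alpha,\beta)\in\Omega,\\[3mm] \displaystyle\sup_{0<k\le1\le\kappa}\min\Big\{\frac{2\kappa(k-2\alpha)}{\kappa^2+(k-2\beta)^2},\ \frac{2\kappa k(1+2\alpha)}{\kappa^2(1+2\beta)^2+k^2}\Big\}&\text{if }-\frac1{\sqrt2}<\beta<0,\\[3mm] \min\{\ell_+,\ell_-\}&\text{otherwise.}\end{cases}\tag{3}$$

Our main result is the following dichotomy.

**Theorem 1.** *Let $|\alpha|<\frac12$ and $\beta\in\mathbb R$.*

*(a) If $(\alpha,\beta)\notin\Omega$, then $\ell_m=\ell_*$ for every $m\ge4$.*

*(b) If $(\alpha,\beta)\in\Omega$, then there are $C>1$ and $q\in(0,1)$, depending only on $(\alpha,\beta)$, such that*
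$$C^{-m}\le\ell_m-\ell_*\le Cq^m\qquad\text{for every }m\ge1.$$

On $\Omega$ the sequence $(\ell_m)$ therefore takes infinitely many values. No argument that is valid in all dimensions can give the true critical step size in any single dimension, and no search for counterexamples in a fixed dimension can find $\ell_*$. Since $0<\alpha<\beta$ on $\Omega$, this effect requires two different inertial terms. It does not occur for $\beta=0$, for $\alpha=0$ or for $\alpha=\beta$.

Theorem 1 is deduced from two more precise statements. In both, $C$ depends only on $(\alpha,\beta)$.

**Theorem 2.** *Let $F$ be bounded from below and let $(x_n)$ be generated by PADISNO in $\mathbb R^m$. Suppose that one of the following holds:*

*(i) $sL_g<\ell_*$;*

*(ii) $(\alpha,\beta)\in\Omega$ and $sL_g\le\ell_*+C^{-m}$, where $C$ is sufficiently large.*

*Then $\sum_n\|x_n-x_{n-1}\|^2<+\infty$, the values $F(x_n)$ converge, and every cluster point of $(x_n)$ is critical for $F$. If $F$ has the KL property at a cluster point $x^*$, then $(x_n)$ has finite length and converges to $x^*$. If the KL exponent is $\theta=\frac12$, then $x_n$ and $F(x_n)$ converge R-linearly. If it is $\theta\in(\frac12,1)$, then*
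$$|F(x_n)-F(x^*)|=O\big(n^{-\frac1{2\theta-1}}\big),\qquad\|x_n-x^*\|=O\big(n^{-\frac{1-\theta}{2\theta-1}}\big).$$

**Theorem 3.** *For every $\ell>\ell_*$ there are a dimension $m$, the indicator function $f$ of a finite subset of $\mathbb R^m$, a semi-algebraic $g$ with $\ell$-Lipschitz gradient, and a point $x_{-1}=x_0$ with the following property. PADISNO with $s=1$, $\alpha_n\equiv\alpha$ and $\beta_n\equiv\beta$ has a unique minimizer at each step, and $(x_n)_{n\ge1}$ is periodic and non-constant. One can take $m=4$ if $(\alpha,\beta)\notin\Omega$, and $m\le C\log\big(2+\frac1{\ell-\ell_*}\big)$ if $(\alpha,\beta)\in\Omega$.*

In [6] the KL property is imposed on $F(x)+\frac12\|y-x\|^2$ at $(x^*,x^*)$. Restricting it to $y=x$ gives the KL hypothesis of Theorem 2, with the same exponent.

### 1.1 Motivating examples

The right-hand side of (2) equals $\ell_*$ exactly when $\alpha\beta\le0$ (Remark 15). In the following table, the last four pairs are taken from the image restoration experiment of [6].

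| $(\alpha,\beta)$ | $(\frac14,\frac12)$ | $(0.4,0.4)$ | $(0.4,-0.4)$ | $(-0.4,-0.4)$ | $(-0.4,-2.5)$ |
|---|---|---|---|---|---|
| bound (2) | $1/4$ | $1/9$ | $1/9$ | $1/9$ | $1/30$ |
| $\ell_*$ | $1/\sqrt2$ | $5/13$ | $1/9$ | $1$ | $1/20$ |
| in $\Omega$ | yes | no | no | no | no |

The first pair illustrates where the dimension enters. Write $d_n=x_n-x_{n-1}$ and take constant parameters with $sL_g=1/\sqrt2$. The energy $F(x_n)+\frac1{8s}\|d_n\|^2$ is then non-increasing. Section 5 shows that, while it stays constant, the vectors $d_n+2d_{n-1}-d_{n-2}$ are pairwise orthogonal. In $\mathbb R^m$ at most $m$ of them can be non-zero, and this forces a small additional loss of energy.

### 1.2 The organization of the paper

Section 2 collects the basic inequalities. Section 3 states abstract criteria for convergence and for cycling, whose proofs are in the Appendix. The two cases of Theorem 2 are proved in Sections 4 and 5. Section 6 constructs the cycles and completes the proofs of Theorems 3 and 1. Section 7 lists what remains open.

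## 2 Preliminaries

We write $\partial$ for the limiting subdifferential [14], and call $x$ critical if $0\in\partial F(x)$. The KL property at $x^*$ means that
$$\varphi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1$$
whenever $x$ is near $x^*$ and $0<F(x)-F(x^*)<t_0$. Here $\varphi$ is continuous and concave on $[0,t_0)$, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,t_0)$. The exponent is $\theta$ if $\varphi(t)$ can be taken proportional to $t^{1-\theta}$. A KL function has this property at every point where $\partial F\neq\emptyset$. The letter $C$ denotes constants that may change from line to line.

After multiplying $f$ and $g$ by $s$, we assume that $s=1$ and that $\nabla g$ is $\ell$-Lipschitz with $\ell>0$. We are free to increase $\ell$. Put $\bar z_n=x_n+\beta d_n$. Then $x_{n+1}$ minimizes $f+\frac12\|\cdot-p_{n+1}\|^2$, where
$$p_{n+1}=x_n+\alpha d_n-\nabla g(\bar z_n)+r_n,\qquad\|r_n\|\le\varepsilon_n\|d_n\|,\quad\varepsilon_n\to0.\tag{4}$$
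Thus, for $n\ge1$ and all $y$,
$$f(y)-f(x_n)\ge\langle x_n-p_n,x_n-y\rangle-\tfrac12\|x_n-y\|^2.\tag{5}$$
Adding two instances of (5) gives
$$\langle p_n-p_{n-1},d_n\rangle\ge0\qquad(n\ge2).\tag{6}$$
The vector $\xi_n=p_n-x_n+\nabla g(x_n)$ belongs to $\partial F(x_n)$. By (4), (5) and the descent lemma,
$$\|\xi_n\|\le C(\|d_n\|+\|d_{n-1}\|),\qquad F(x_n)\le F(y)+\|\xi_n\|\|x_n-y\|+\tfrac{1+\ell}2\|x_n-y\|^2.\tag{7}$$
Applying (7) to $x_n$ and $x_{n-1}$ in both orders yields
$$|F(x_n)-F(x_{n-1})|\le C(\|d_n\|^2+\|d_{n-1}\|^2+\|d_{n-2}\|^2)\qquad(n\ge2).\tag{8}$$

Let $h=g/\ell$. We use the interpolation inequality of Taylor, Hendrickx and Glineur [15]:
$$E(x,y):=h(y)-h(x)+\tfrac12\langle\nabla h(x)+\nabla h(y),x-y\rangle+\tfrac14\big(\|x-y\|^2-\|\nabla h(x)-\nabla h(y)\|^2\big)\ge0.\tag{9}$$
It is the standard cocoercivity inequality for the convex function $h+\frac12\|\cdot\|^2$, whose gradient is $2$-Lipschitz.

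Put $T_\pm(x)=x\pm\nabla h(x)$. The function $E(x,y)+\frac12\langle T_+(x),T_-(y)\rangle$ is the sum of a function of $x$ and a function of $y$. Hence
$$E(x,y)-E(x',y)-E(x,y')+E(x',y')=-\tfrac12\langle T_+(x)-T_+(x'),T_-(y)-T_-(y')\rangle.\tag{10}$$

**Lemma 4.** *Let $u\ge\frac12$ and $x,x',z\in\mathbb R^m$. Put $d=x'-x$, $e=\frac12(x+x')-z$, $G=\frac12(\nabla h(x)+\nabla h(x'))$, $\Delta=\nabla h(x')-\nabla h(x)$ and*
$$\sigma=h(x)-h(x')+\langle\nabla h(z),d\rangle+\tfrac u2\|d\|^2+\tfrac1{2u}\|e\|^2.$$
*Then*
$$(u+\tfrac12)\sigma=E(x',z)+E(z,x)+(u-\tfrac12)E(x',x)+\tfrac12\|G-\nabla h(z)-ud\|^2+\tfrac1{4u}\|u\Delta-e\|^2.$$
*In particular, $\sigma\ge0$.*

*Proof.* Both sides are invariant under translations and under adding an affine function to $h$. So let $z=0$ and $\nabla h(z)=0$. The three terms containing $E$ add up to
$$(u+\tfrac12)(h(x)-h(x'))+u\langle G,d\rangle+\tfrac12\langle\Delta,e\rangle+\tfrac12(\|e\|^2-\|G\|^2)+\tfrac u4(\|d\|^2-\|\Delta\|^2).$$
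Expanding the two squares gives the identity. ∎

For $u=\frac12$, the inequality $\sigma\ge0$ is the sum of the upper and lower quadratic bounds at $z$, a device used in [9, 16].

## 3 Abstract convergence and cycling results

The first criterion is a variant of the KL arguments of [1, 6, 10].

**Lemma 5.** *Let $(x_n)$ be generated by PADISNO. Let $K\ge1$ and $D_n=\sum_{j=0}^K\|d_{n-j}\|$. Suppose that there are $a,C>0$ and a sequence $(\Psi_n)$, bounded from below, such that for all large $n$*

*(H1) $\Psi_n-\Psi_{n+1}\ge a\|d_{n+1}\|^2$;*

*(H2) $|\Psi_n-F(x_n)|\le CD_n^2$.*

*Then all conclusions of Theorem 2 hold.*

An *$\ell$-cycle* in $\mathbb R^m$ consists of a non-constant periodic sequence $(x_n)_{n\in\mathbb Z}$ and a semi-algebraic $g$ with $\ell$-Lipschitz gradient, such that $x_{n+1}$ is the unique point of $\{x_i:i\in\mathbb Z\}$ nearest to $x_n+\alpha d_n-\nabla g(x_n+\beta d_n)$.

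As in [5], we look for cycles that are orthogonal sums of rotations; see also the spectral formulation in [11]. Let $\mu$ be a finite positive measure on the unit circle $\mathbb T$. For a real Laurent polynomial $R$ and $j\in\mathbb Z$, put
$$[R](j)=\int_{\mathbb T}\frac{\operatorname{Re}\big(R(w)(1-w^j)\big)}{|1-w|^2}\,d\mu(w).$$
At $w=1$ the integrand is defined by continuity and equals $\frac12R(1)j^2+R'(1)j$.

Let $Z(w)=1+\beta-\beta/w$. Given a real Laurent polynomial $V$ and numbers $\ell_0>0$ and $c\in\mathbb R$, define
$$R_f(w)=w\big(1+\alpha-\alpha w-V(1/w)\big),\qquad R_g(w)=\frac{(\ell_0Z+V)(1/w)\,(\ell_0Z-V)(w)}{2\ell_0},$$
$$\Phi_f(j)=[R_f](j)+cj,\qquad\Phi_g(j)=[R_g](j)-cj.$$
The polynomial $V$ will express the gradients in terms of the iterates. Direct differentiation gives
$$R_f'(1)=1-\alpha-V(1)+V'(1),\qquad R_g'(1)=\beta V(1)-V'(1).\tag{11}$$

**Lemma 6.** *Fix $\alpha,\beta,V,\ell_0$ and $\lambda>0$. There is $\Lambda>0$ with the following property. Let $\mu$ be supported on $J$ roots of unity, with $\mu(\{1\})>0$, and suppose that*
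$$[1](j)\ge\lambda\mu(\mathbb T)|j|,\qquad[\,|Z|^2](j)\ge\lambda[1](j)\qquad(j\in\mathbb Z).\tag{12}$$
*Suppose also that $\Phi_f\ge-\varepsilon[1]$ and $\Phi_g\ge-\varepsilon[1]$ on $\mathbb Z$, for some $c\in\mathbb R$ and $\varepsilon\in(0,1]$. Then there is an $(\ell_0+\Lambda\varepsilon)$-cycle in $\mathbb R^{2J}$, and even in $\mathbb R^{2J-1}$ if $-1\in\operatorname{supp}\mu$.*

For a single measure with $\mu(\{1\})>0$, condition (12) always holds with some $\lambda$. Indeed, both brackets are at least $\frac12\mu(\{1\})j^2$, and $[1](j)\le\frac12\mu(\mathbb T)j^2$.

The last lemma enters a cycle from rest. The idea of spending one more coordinate for this purpose appears, with a different construction, in [11].

**Lemma 7.** *If there is an $\ell'$-cycle in $\mathbb R^m$, then for every $\ell>\ell'$ there is an example as in Theorem 3 in $\mathbb R^{m+1}$.*

## 4 The convergence of PADISNO below $\ell_*$

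We begin with an elementary observation. Let $Q(d',d)=A_1\|d'\|^2+A_2\langle d',d\rangle+A_3\|d\|^2$, and put $Q_\pm=A_1\pm A_2+A_3$. Suppose that $Q_\pm>0$ and
$$\Theta_n-\Theta_{n+1}\ge Q(d_{n+1},d_n)-o(1)(\|d_n\|^2+\|d_{n+1}\|^2).\tag{13}$$
Set $a=\frac13\min Q_\pm$ and $A=\frac12|A_2|-A_3+a$. Then $Q(d',d)\ge(A+2a)\|d'\|^2-(A-a)\|d\|^2$. Consequently,
$$\Psi_n=\Theta_n+A\|d_n\|^2\ \text{ satisfies (H1), and }A\ge-A_3.\tag{14}$$

**Lemma 8.** *Theorem 2(i) holds for $\beta\ge0$.*

*Proof.* Fix $u\ge\frac12$, and let $\sigma_n\ge0$ be the number $\sigma$ of Lemma 4 for $(x,x',z)=(x_n,x_{n+1},\bar z_n)$. Inequality (5) at index $n+1$, with $y=x_n$, gives
$$F(x_n)-F(x_{n+1})\ge\ell\sigma_n+Q(d_{n+1},d_n)-\|r_n\|\|d_{n+1}\|,\tag{15}$$
where
$$Q(d',d)=\tfrac12\|d'\|^2-\alpha\langle d',d\rangle-\tfrac\ell2\big(u\|d'\|^2+\tfrac1u\|\tfrac12d'-\beta d\|^2\big).$$
Both $Q_\pm$ are positive if $\ell$ is smaller than both numbers
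$$\frac{1-2\alpha}{u+(\frac12-\beta)^2/u},\qquad\frac{1+2\alpha}{u+(\frac12+\beta)^2/u}.\tag{16}$$
In that case, since $A_3\le0$, (14) with $\Theta_n=F(x_n)$ gives a sequence $\Psi_n\ge\inf F$ to which Lemma 5 applies.

It remains to choose $u$. The first number in (16) decreases with $\alpha$, and the second increases. They coincide at
$$\alpha=\frac{\beta}{2(u^2+\frac14+\beta^2)},\qquad\text{with common value}\quad\frac u{u^2+\frac14+\beta^2}.\tag{17}$$
Put $u_0=\max\{\frac12,\beta-\frac12\}$ and $u_1=\beta+\frac12$. As $u$ runs over $(u_0,u_1)$, the first formula in (17) runs over all $\alpha$ with $(\alpha,\beta)\in\Omega$, and the common value is the square root in (3).

For larger $\alpha$ take $u=u_0$. The smaller number in (16) is then the first, and it equals $\ell_+$. For smaller $\alpha$ take $u=u_1$. The smaller number is then the second, and it equals $\ell_-$. ∎

**Lemma 9.** *Theorem 2(i) holds for $\beta<0$.*

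*Proof.* Fix $\gamma\in\mathbb R$ and $0<k\le1\le\kappa$, and put $\lambda=\frac{1-k}2$. Define
$$w_n=x_n+\gamma d_n,\qquad f_n=(1-\lambda)f(x_n)+\lambda f(x_{n-1}),\qquad g_n=g(w_n)-(\gamma+\lambda)\langle\nabla g(w_n),d_n\rangle.$$
Write $d'=d_{n+1}$, $d=d_n$ and
$$t=(1-\lambda)d'+\lambda d,\qquad e=(1+\gamma)d'-\gamma d,\qquad e'=(k-\gamma)d'-\gamma d.$$
Take (5) at index $n+1$ with $y=x_n$ and with $y=x_{n-1}$, and add these with weights $k$ and $\lambda$. This gives
$$f_n-f_{n+1}\ge\langle d'-\alpha d+\nabla g(\bar z_n)-r_n,t\rangle-\tfrac k2\|d'\|^2-\tfrac\lambda2\|d'+d\|^2.$$

Let $\Delta=\nabla g(w_{n+1})-\nabla g(w_n)$. We have $w_{n+1}-w_n=e$, hence $\|\Delta\|\le\ell\|e\|$. Moreover, $e-t=(\gamma+\lambda)(d'-d)$ and $e'=e-2(\gamma+\lambda)d'$. Thus (9) and $\kappa\ge1$ give
$$g_{n+1}-g_n-\langle\nabla g(w_n),t\rangle\le\tfrac12\langle\Delta,e'\rangle+\tfrac\kappa{4\ell}(\ell^2\|e\|^2-\|\Delta\|^2)\le\tfrac\ell4\big(\kappa\|e\|^2+\tfrac1\kappa\|e'\|^2\big).$$
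Since $\|\nabla g(\bar z_n)-\nabla g(w_n)\|\le\ell|\beta-\gamma|\|d\|$, the sequence $\Theta_n=f_n+g_n$ satisfies (13) with
$$Q=\langle d'-\alpha d,t\rangle-\tfrac k2\|d'\|^2-\tfrac\lambda2\|d'+d\|^2-\tfrac\ell4\big(\kappa\|e\|^2+\tfrac1\kappa\|e'\|^2\big)-\tfrac\ell2|\beta-\gamma|(\|d\|^2+\|t\|^2).$$
For this form,
$$2Q_+=k-2\alpha-\tfrac\ell2\big(\kappa+\tfrac{(k-2\gamma)^2}\kappa\big)-2\ell|\beta-\gamma|,$$
$$2Q_-=k(1+2\alpha)-\tfrac\ell2\big(\kappa(1+2\gamma)^2+\tfrac{k^2}\kappa\big)-(1+k^2)\ell|\beta-\gamma|.$$

If $\beta>-1/\sqrt2$, take $\gamma=\beta$. By (3), some pair $(k,\kappa)$ makes both numbers positive. If $\beta\le-1/\sqrt2$, take $\gamma=-1/\sqrt2$, $k=1$ and $\kappa=1+\sqrt2$. Then $2Q_\pm=1\mp2\alpha-\ell|1\mp2\beta|>0$. In both cases (14) gives (H1).

Finally, the descent lemma at $w_n$ gives
$$|\Theta_n-(1-\lambda)F(x_n)-\lambda F(x_{n-1})|\le\tfrac\ell2\big(\gamma^2+\lambda(1+2\gamma)\big)\|d_n\|^2.$$
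Together with (8), this proves (H2). The inequality $Q_->0$ implies $1+2\alpha>\ell|1+2\gamma|$. Therefore
$$A\ge-A_3\ge\tfrac\lambda2(1+2\alpha)+\tfrac\ell2\gamma^2\ge\tfrac\ell2\big(\gamma^2+\lambda(1+2\gamma)\big).$$
Hence $\Psi_n\ge\inf F$, and Lemma 5 applies. ∎

## 5 Convergence beyond $\ell_*$ in a fixed dimension

Let $(\alpha,\beta)\in\Omega$, and let $u\in(u_0,u_1)$ be given by (17). In this section and in Section 6.2 we use the constants
$$\eta=u-\tfrac12,\qquad\rho=\frac\beta{1+\eta},\qquad\tau=\frac\eta\beta,\qquad P_0=\eta(1+\eta),\qquad P_1=\beta(1+\beta).$$
The inequalities $u_0<u<u_1$ say precisely that $\rho,\tau\in(0,1)$. By (17),
$$\alpha=\frac{\ell_*\beta}{2u},\qquad1=\frac{\ell_*}u\big(u^2+\tfrac14+\beta^2\big).\tag{18}$$
Here $C$ and the constants in $O(\cdot)$ depend only on $(\alpha,\beta)$.

The next lemma shows that the terms $\sigma_n$, which were discarded in Lemma 8, cannot stay negligible for much longer than $m$ steps.

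**Lemma 10.** *For every $m$ there are a positive integer $K\le Cm$ and a number $\delta\in[C^{-m},1]$ with the following property. If $\ell_*\le\ell\le\ell_*+\delta$, then every sequence generated by PADISNO in $\mathbb R^m$ satisfies, for all large $n$,*
$$\|d_{n+K}\|^2\le\frac1{\delta^2}\sum_{j=0}^{K-1}\sigma_{n+j}+\frac1{4(K+1)}\sum_{j=0}^K\|d_{n+j}\|^2.\tag{19}$$

*Proof.* The numbers $K\ge m+3$ and $\delta\le1$ are chosen at the end. Take $n\ge 1$ so large that $\varepsilon_j\le\delta$ for $j\ge n$, and relabel the indices so that $n=0$.

If $d_0=\dots=d_K=0$, there is nothing to prove. Otherwise we rescale $x$ to $x/t$ and $(f,g)$ to $t^{-2}(f,g)(t\,\cdot)$, so that $\max_{0\le j\le K}\|d_j\|=1$. If some $\sigma_j$ with $0\le j<K$ exceeds $\delta^2$, then (19) holds. We may therefore assume that $\sigma_j\le\delta^2$ for these $j$, and it suffices to show $\|d_K\|^2\le\frac1{4(K+1)}$.

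**Step I. The gradients are nearly determined.** Put $G_j=\nabla h(x_j)$. Since $u>\frac12$, Lemma 4 shows that for $0\le j<K$
$$E(x_{j+1},\bar z_j),\ E(\bar z_j,x_j),\ E(x_{j+1},x_j)=O(\delta),\tag{20}$$
$$G_{j+1}-G_j=\tfrac1u\big(\tfrac12d_{j+1}-\beta d_j\big)+O(\delta),\qquad\nabla h(\bar z_j)=\tfrac12(G_j+G_{j+1})-ud_{j+1}+O(\delta).\tag{21}$$
Define $a_j=d_j-\rho d_{j-1}$ and $b_j=\tau d_j+d_{j-1}$. Substituting (21) in the definition of $T_\pm$ gives
$$T_+(x_{j+1})-T_+(x_j)=\tfrac{1+\eta}ua_{j+1}+O(\delta),\qquad T_-(x_{j+1})-T_-(x_j)=\tfrac\beta ub_{j+1}+O(\delta),\tag{22}$$
$$\begin{aligned}T_+(\bar z_j)&=(1+\eta)T_+(x_j)-\eta T_+(x_{j+1})+O(\delta),\\ T_-(\bar z_j)&=(1+\eta)T_-(x_{j+1})-\eta T_-(x_j)+O(\delta).\end{aligned}\tag{23}$$

**Step II. Near orthogonality.** Apply (10) with $(x,x',y,y')=(x_{j+1},\bar z_j,x_j,\bar z_j)$. By (20), (22) and (23), we obtain
$$\langle a_j,b_j\rangle=O(\delta)\qquad(1\le j\le K).\tag{24}$$
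Next consider the function
$$y\mapsto E(\bar z_j,y)+\eta E(x_{j+1},y)-(1+\eta)E(x_j,y).$$
By (20), its value at $x_j$ is $O(\delta)$. By (10) and (23) it is $O(\delta)$-Lipschitz, because $T_-$ is $2$-Lipschitz. Since $E\ge0$ and $\|x_i-x_j\|\le K$, it follows that
$$\eta E(x_{j+1},x_i)\le(1+\eta)E(x_j,x_i)+CK\delta\qquad(0\le i\le j<K).$$
Induction from $E(x_i,x_i)=0$ gives $0\le E(x_j,x_i)\le C^K\delta$ for $0\le i\le j\le K$.

For $i<j$, apply (10) to $(x_j,x_{j-1},x_i,x_{i-1})$ and use (22). Together with (24), this gives
$$|\langle a_j,b_i\rangle|\le C^K\delta\qquad(1\le i\le j\le K).$$
Now observe that the same vector has the two expressions
$$c_j:=\tau a_j+a_{j-1}=b_j-\rho b_{j-1}.$$
Using the first for $c_j$ and the second for $c_i$, we find $|\langle c_j,c_i\rangle|\le4C^K\delta$ for $2\le i<j\le K$.

If $m+1$ of these vectors satisfied $\|c_j\|^2>4mC^K\delta$, their Gram matrix would be strictly diagonally dominant, hence invertible. This is impossible in $\mathbb R^m$. After enlarging $C$, we conclude that
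$$\|b_j\|\le\rho\|b_{j-1}\|+C^K\sqrt\delta\quad\text{for all but at most }m\text{ indices }j\in\{2,\dots,K\}.\tag{25}$$

**Step III. The exceptional steps.** By (4), (21) and (18), for $2\le j\le K$,
$$p_j-p_{j-1}=\tfrac{\ell_*}u(P_0d_j+P_1d_{j-1})+O(\delta)=\tfrac{\ell_*}u\big(P_1b_j-\eta(\beta-\eta)d_j\big)+O(\delta).$$
Since $\eta(\beta-\eta)>0$, inequality (6) yields
$$\|d_j\|\le C(\|b_j\|+\delta).\tag{26}$$
Furthermore, $\tau a_j=b_j-(1+\rho\tau)d_{j-1}$, so (24) implies $\|b_j\|\le2\|d_{j-1}\|+C\sqrt\delta$. Combining this with (26), we get
$$\|b_j\|\le C\|b_{j-1}\|+C\sqrt\delta\qquad(3\le j\le K).\tag{27}$$

**Step IV. The choice of $K$ and $\delta$.** Start from $\|b_2\|\le2$. Use (27) at the exceptional indices and (25) at all others. This gives
$$\|b_K\|\le C^m\big(2\rho^{K-2-m}+KC^K\sqrt\delta\big).$$
By (26), there is $C_1=C_1(\alpha,\beta)\ge1$ such that
$$\|d_K\|\le C_1^m\rho^K+C_1^K\sqrt\delta.$$
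Choose an integer $k_0\ge4$ with $4\sqrt{k_0+1}\,C_1\rho^{k_0}\le1$. Put $K=k_0m$ and $\delta=C_1^{-2K}/(16(K+1))$. Each of the two terms is then at most $1/(4\sqrt{K+1})$, as required. ∎

*Proof of Theorem 2.* Lemmas 8 and 9 cover case (i). For case (ii), take $K$ and $\delta$ from Lemma 10, and let $\ell=\ell_*+\varepsilon$ with $0<\varepsilon\le\delta$.

By (18), at $\ell=\ell_*$ the form $Q$ in (15) equals $\alpha\beta(\|d'\|^2-\|d\|^2)$. Hence $\Theta_n=F(x_n)+\alpha\beta\|d_n\|^2$ satisfies, for large $n$,
$$\Theta_n-\Theta_{n+1}\ge\ell_*\sigma_n-C_2\varepsilon(\|d_n\|^2+\|d_{n+1}\|^2),$$
with $C_2=C_2(\alpha,\beta)$. Fix
$$\varepsilon=\min\Big\{\delta,\ \frac{\ell_*\delta^2}{8C_2(K+1)}\Big\},$$
which is at least $C^{-m}$. Summing over $K$ consecutive indices and using (19), we obtain
$$\Theta_n-\Theta_{n+K}\ge\ell_*\delta^2\Big(\|d_{n+K}\|^2-\frac1{2(K+1)}\sum_{j=0}^K\|d_{n+j}\|^2\Big).$$
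It follows that
$$\Psi_n=\frac1K\sum_{j=0}^{K-1}\Big(\Theta_{n-j}+\frac{\ell_*\delta^2(K-j)}{2(K+1)}\|d_{n-j}\|^2\Big)\ge\inf F$$
satisfies (H1) with $a=\ell_*\delta^2/(2K)$. Condition (H2) follows from (8), and Lemma 5 completes the proof. ∎

## 6 Cycles of PADISNO above $\ell_*$

### 6.1 Cycles in dimension at most three

**Lemma 11.** *For every $\ell>\min\{\ell_+,\ell_-\}$ there is an $\ell$-cycle in dimension at most two.*

*Proof.* If $\ell>\ell_-$, take $x_n=(-1)^n$ and $g(x)=\operatorname{sgn}(1+2\beta)\frac\ell2x^2$. The point to be projected is $(1+2\alpha-\ell|1+2\beta|)x_n$, which is a negative multiple of $x_n$.

Otherwise $\ell_+<\ell\le\ell_-$, and so $\ell_+\le2/(\omega(\beta)+|1+2\beta|)\le1$. Let $t$ be the point of $[-1,1]$ nearest to $1-2\beta$, so that $\omega(\beta)=t(1-2\beta)+\frac12(1-t^2)$. Take $\mu=\delta_1$, $\ell_0=\ell_+$, $V\equiv t\ell_0$ and $c=\ell_0\big(\beta t-\frac14(1-t^2)\big)$. By (11),
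$$\Phi_f(j)=\tfrac12(1-t\ell_0)(j^2+j)\ge0,\qquad\Phi_g(j)=\tfrac14\ell_0(1-t^2)(j^2+j)\ge0.$$
Apply Lemma 6 with small $\varepsilon$. ∎

**Lemma 12.** *If $-1/\sqrt2<\beta<0$ and $\ell>\ell_*$, there is an $\ell$-cycle in dimension at most three.*

*Proof.* Put $b=-\beta$. To each pair $(k,\kappa)$ of positive numbers associate
$$m_+=k^2-\kappa^2(1-2b)^2,\qquad m_-=\kappa^2-(k+2b)^2,$$
and the unique solution $(\bar\alpha,Y)$ of
$$k-2\bar\alpha=Y\big(\kappa^2+(k+2b)^2\big),\qquad k(1+2\bar\alpha)=Y\big(\kappa^2(1-2b)^2+k^2\big).\tag{28}$$
Then $Y>0$. For $\alpha=\bar\alpha$, both fractions in (3) equal $2\kappa Y$. The first is the smaller one for $\alpha\ge\bar\alpha$, and the second for $\alpha\le\bar\alpha$.

**Step I. A path of pairs.** Start at $(1,1+2b)$, where $m_-=0<m_+$. Increase $\kappa$ until the curve
$$(1-b)\kappa^2=k^2+2bk+b\tag{29}$$
is reached, and then follow this curve with decreasing $k$. Stop as soon as $m_+=0$, on either part of the path. On (29) we have $m_-=b(k-1+2b)^2/(1-b)$. There are three cases.

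- If $b<\frac12$, the path stops no later than at $(1-2b,1)$.
- If $b>\frac12$, it stops at some $k>0$, because $m_+<0$ on (29) for small $k$.
- If $b=\frac12$, it does not stop, and $\bar\alpha\to-\frac12$ as $k\to0$.

Along the path $\kappa\ge k+2b\ge1$, and $m_\pm>0$ at its interior points.

At the initial point the first fraction in (3) equals $\ell_+$. At a terminal point the second equals $\ell_-$. So if $\alpha$ is at least the initial value of $\bar\alpha$, or at most its terminal value, then $\ell_*\ge\min\{\ell_+,\ell_-\}$ and Lemma 11 applies. Otherwise, by continuity, $\bar\alpha=\alpha$ at an interior point. At this point $\ell_0:=2\kappa Y\le\ell_*$.

**Step II. The measure.** Take $\mu=m_+\delta_1+m_-\delta_{-1}$, $V(w)=2Y(k+b+b/w)$ and $c=m_+R_g'(1)$. Let $\chi_j$ be $1$ for odd $j$ and $0$ for even $j$. Since $R_g(1)=Ym_-/\kappa$ and $R_g(-1)=-Ym_+/\kappa$,
$$\Phi_g(j)=\frac{Ym_+m_-}{2\kappa}(j^2-\chi_j)\ge0.$$

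Put $A_+=1-V(1)$ and $A_-=Ym_-/k>0$. Equations (11) and (28) give $R_f(1)=A_+$, $R_f(-1)=Ym_+/k$ and
$$2\big(R_f'(1)+R_g'(1)\big)=(2-k)A_++kA_-,\qquad A_+-A_-=\frac{4bY\big(k^2+2bk+b-(1-b)\kappa^2\big)}{k(1+k)}.$$
On our path $A_+\ge A_-$, with equality if $k<1$. Hence $(2-k)A_++kA_-=A_++A_-$, and
$$\Phi_f(j)=\tfrac12m_+\big(A_+(j^2+j)+A_-(j+\chi_j)\big)\ge\tfrac12m_+A_-(j^2+2j+\chi_j)\ge0.$$
Apply Lemma 6 with small $\varepsilon$. ∎

### 6.2 Cycles of logarithmic dimension

Let $(\alpha,\beta)\in\Omega$, with the notation of Section 5. Put $\ell_0=\ell_*$, $\nu=\rho\tau=\eta/(1+\eta)$ and
$$M(w)=(1-\rho w)(1+\tau w),\qquad V(w)=\frac{\ell_*}{2u}\Big(2u^2+\frac12-\beta-2P_0w-\frac\beta w\Big).$$
Multiplying out shows that
$$\ell_*Z+V=\frac{\ell_*(1+\eta)^2}u(1-\nu w)\Big(1-\frac\rho w\Big),\qquad\ell_*Z-V=\frac{\ell_*\beta(1+\eta)}u\Big(1-\frac\nu w\Big)(1+\tau w).$$
Together with (18), this gives
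$$R_f(w)=\frac{\ell_*}u(P_0+P_1w),\qquad R_g(w)=\kappa_0\Big(1-\frac\nu w\Big)^2M(w),\qquad\kappa_0=\frac{\ell_*\beta(1+\eta)^3}{2u^2}.\tag{30}$$

We first solve the inequalities $\Phi_f,\Phi_g\ge0$ exactly, using a measure without atoms.

**Lemma 13.** *Let $d\mu=|M(e^{i\vartheta})|^{-2}\frac{d\vartheta}{2\pi}$ and $c=-R_g(1)/(2M(1)^2)$. Then $\Phi_f\ge0$ and $\Phi_g\ge0$ on $\mathbb Z$.*

*Proof.* By partial fractions, the moments $\mu_j=\int w^jd\mu$ are
$$\mu_j=\frac1{(\rho+\tau)(1+\nu)}\Big(\frac{\rho\cdot\rho^{|j|}}{1-\rho^2}+\frac{\tau(-\tau)^{|j|}}{1-\tau^2}\Big).\tag{31}$$
In particular, $\mu_0=1/\big(2u(1-\rho^2)(1-\tau^2)\big)$ and $\mu_1=(\beta-P_0/\beta)\mu_0$.

For $R=\sum_iR_iw^i$, the definition of the bracket gives
$$[R](j+1)-2[R](j)+[R](j-1)=\int R(w)w^jd\mu,\qquad[R](j)=\sum_iR_i\big([1](j+i)-[1](i)\big).$$
The function $[1]$ is even, its second differences are the $\mu_j$, and $\sum_j\mu_j=M(1)^{-2}$. So, with $q=\max\{\rho,\tau\}$ and constants $C_\pm$ depending on $R$,
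$$[R](j)=\frac{R(1)}{2M(1)^2}|j|+C_\pm+O(q^{|j|})\qquad\text{for }\pm j\ge0.\tag{32}$$

*The function $\Phi_g$.* By (30), its second difference at $j$ is the coefficient of $t^j$ in the power series $\kappa_0(1-\nu t)^2/M(t)$. This vanishes for $j<0$, so $\Phi_g$ is affine on $j\le0$. By (32) and the choice of $c$, it is zero there. Consequently,
$$\sum_{j\ge0}\Phi_g(j+1)t^j=\frac{\kappa_0(1-\nu t)^2}{(1-t)^2M(t)}=\frac{\kappa_0}{\rho+\tau}\cdot\frac{1-\nu t}{1-t}\cdot\Big(\frac{\rho(1-\tau)}{(1-t)(1-\rho t)}+\frac{\tau(1+\rho)}{(1-t)(1+\tau t)}\Big).$$
Since $\rho,\tau,\nu\in(0,1)$, each fraction on the right has non-negative Taylor coefficients. Thus $\Phi_g\ge0$.

*The function $\Phi_f$.* We have $\Phi_f(0)=0$. Since $P_1-P_0=\beta(1+\eta)(1+\rho)(1-\tau)>0$, we also have
$$\Phi_f(-1)=-\frac{\ell_*}{2u}(P_1-P_0)\mu_0+\frac{\ell_*\beta(1+\eta)}{4u^2M(1)}=0.$$
The second difference of $\Phi_f$ at $j$ is $\frac{\ell_*}us_j$, where $s_j=P_0\mu_j+P_1\mu_{j+1}$. It therefore suffices to show that the partial sums of $(s_j)_{j\ge0}$ and of $(s_{-1-j})_{j\ge0}$ are non-negative. Recall that the partial sums of $\sum_{j\ge0}(-\tau)^j$ lie in $(0,1]$.

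By (31) and $P_1>P_0\tau$, the sequence $(s_{-1-j})_{j\ge0}$ is a positive combination of $\rho^j$ and $(-\tau)^j$. Its partial sums are thus positive.

Since $P_0<P_1\tau$, for $j\ge0$ we have $s_j=B_1\rho^j-B_2(-\tau)^j$ with $B_1,B_2>0$. The partial sums of this sequence are at least
$$B_1-B_2=s_0=\beta(P_1-P_0)\mu_0>0.\qquad∎$$

We now replace $\mu$ by a measure with $2N$ atoms. Sampling alone creates errors of order one near $|j|=2N$. We absorb them by a modulation of the weights whose effect for small $|j|$ is exponentially small.

**Lemma 14.** *There are $t\in(0,1)$ and $C>0$, depending only on $(\alpha,\beta)$, such that for every sufficiently large $N$ there is an $(\ell_*+Ct^{N/2})$-cycle in $\mathbb R^{4N-1}$.*

*Proof.* Keep $\mu$, $c$ and $q$ from Lemma 13 and its proof. Let $R$ be $R_f$ or $R_g$, so that $R(1)>0$. For $l\ge1$ put
$$I_l(j)=[R](j+l)+[R](j-l)-[R](l)-[R](-l).$$
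By (32), there are $a,C_0>0$, common to both choices of $R$, such that
$$I_l(j)\ge H(|j|-l),\qquad\text{where }H(k)=ak_+-C_0q^{(-k)_+}\text{ and }k_+=\max\{k,0\}.$$

**Step I. Smoothing $H$.** For $t\in(q,1)$ let $H_t(k)=\sum_{n\in\mathbb Z}t^{|k-n|}H(n)$. Summing geometric series gives
$$H_t(k)\ge t^{|k|}\Big(\frac{at}{(1-t)^2}-\frac{C_0}{1-t}-\frac{C_0q}{t-q}\Big)\qquad(k\le0),$$
$$H_t(k)\ge ak+\frac{at}{(1-t)^2}-\frac{2C_0}{1-t}\qquad(k\ge0).$$
Fix $t$ so close to $1$ that $H_t(k)\ge ak_+$ for all $k$.

**Step II. The measure.** Put $\gamma=(1-t)/4$ and
$$\mu^N=\frac1{2N}\sum_{w^{2N}=1}\frac{1+\gamma w^N\sum_{l\in\mathbb Z}t^{|l|}w^l}{|M(w)|^2}\,\delta_w.$$
The numerators lie in $[\frac12,\frac32]$. So $\mu^N$ is comparable, uniformly in $N$, with the uniform probability measure on the $2N$-th roots of unity. For that measure, $2[1](j)$ counts the pairs in $\{1,\dots,|j|\}^2$ that are congruent modulo $2N$, and hence is at least $|j|$. Also, $|Z|\ge1$ on $\mathbb T$ because $\beta>0$. Thus $\mu^N$ satisfies (12) with $\lambda$ independent of $N$.

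Write $[R]_N$ for the bracket associated with $\mu^N$. The average of a smooth function over the $2N$-th roots of unity is the sum of its Fourier coefficients with index divisible by $2N$. Moreover, $I_l(j)$ is obtained by inserting the factor $w^l+w^{-l}$ in the integral defining $[R](j)$. It follows that
$$[R]_N(j)=\pi_0[R](j)+\sum_{l\ge1}\pi_lI_l(j),\qquad\pi_l=\mathbf 1_{\{2N\mid l\}}+\gamma\sum_{i\text{ odd}}t^{|l-iN|}.$$

**Step III. The error.** Let $J=|j|\ge1$. First, $(\pi_0-1)[R](j)=O(t^NJ)$.

Next bound $I_l(j)$ from below by $H(J-l)$. In the resulting double sum over $l$ and odd $i$, remove the terms with $i<0$ and add those with $i>0$, $l\le0$. For all these terms $t^{|l-iN|}=t^{|l|+|i|N}$ and $|H(J-l)|\le C(J+|l|)$, so the sum changes by $O(t^NJ)$. We obtain
$$[R]_N(j)-[R](j)\ge\sum_{i\ge1}H(J-2iN)+\gamma\sum_{i\ge1,\ i\text{ odd}}H_t(J-iN)-Ct^NJ.$$
By Step I, the middle term is at least $\gamma a(J-N)_+$.

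If $J\le\frac32N$, the first sum is at least $-Cq^{N/2}$. If $J>\frac32N$, the first sum is at least $-CJ/N$, while the middle term is at least $\gamma aJ/3$. Hence, for large $N$ and all $j$,
$$[R]_N(j)\ge[R](j)-Ct^{N/2}|j|.$$
By Lemma 13, the measure $\mu^N$ satisfies the hypotheses of Lemma 6 with $\varepsilon=Ct^{N/2}$. Its support has $2N$ points and contains $\pm1$, which gives the claim. ∎

*Proof of Theorem 3.* Outside $\Omega$, apply Lemma 11 or Lemma 12 with some $\ell'\in(\ell_*,\ell)$, and then Lemma 7. Add zero coordinates if necessary. On $\Omega$, take the least $N$ allowed in Lemma 14 for which $Ct^{N/2}<\ell-\ell_*$. Lemma 7 gives an example in dimension $4N$. ∎

*Proof of Theorem 1.* On an admissible problem, convergence of $F(x_n)$ makes $(x_n)$ bounded. The lower bounds on $\ell_m$ therefore follow from Theorem 2.

The examples of Theorem 3 are admissible. This proves (a), and the upper bound in (b) for large $m$. For the remaining $m$ it is enough to know that $\ell_m\le\ell_1\le1$ on $\Omega$. Indeed, there $\ell_-<1$. So for $\ell>1$ the two-point example of Lemma 11, started from $x_{-1}=x_0=1$, gives $x_n=(-1)^n$. ∎

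**Remark 15.** Let $\ell^\circ$ be the right-hand side of (2). We have $\ell_*\ge\ell^\circ$, with strict inequality if $\alpha\beta>0$. In the third case of (3) this is immediate. In the second case it follows by taking $(k,\kappa)=(1,1-2\beta)$. On $\Omega$ it follows from (16), since $u+(\frac12-\beta)^2/u<2u<1+2\beta$.

On the other hand, Theorem 2 and Lemmas 7 and 11 show that always $\ell_*\le\min\{\ell_+,\ell_-\}$. This minimum equals $\ell^\circ$ if $\alpha\beta\le0$. Hence $\ell_*=\ell^\circ$ if and only if $\alpha\beta\le0$. Finally, for $\alpha=\beta\in(-\frac12,0)$, the pair $(k,\kappa)=(1+2\beta,1)$ shows that $\ell_*=1$.

## 7 Conclusions

The number $\ell_*$ is the best bound on $sL_g$ for PADISNO that holds in all dimensions. Outside $\Omega$ it is already sharp in $\mathbb R^4$. On $\Omega$ it is sharp in no finite dimension, and the additional range of step sizes in $\mathbb R^m$ is exponentially small in $m$.

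We have not determined the exact exponential rate in Theorem 1(b). Outside $\Omega$, we make no general claim about the value of $\ell_m$ for $m\le3$, or about the boundary case $sL_g=\ell_*$. Our cycles use a non-convex $f$, so they do not restrict the variant c-PADISNO of [6], in which $f$ is convex.

## Appendix. Proofs of the abstract results

*Proof of Lemma 5.* By (H1), $\Psi_n$ eventually decreases to a finite limit $\Psi^*$, and $\sum\|d_n\|^2<+\infty$. By (H2), $F(x_n)\to\Psi^*$.

Let $x^*$ be a cluster point. Lower semicontinuity gives $F(x^*)\le\Psi^*$, and (7) with $y=x^*$ gives the reverse inequality. Since $\xi_n\to0$, the closedness of the limiting subdifferential shows that $x^*$ is critical.

Now assume the KL property on a ball of radius $r$ around $x^*$, and put $e_n=\Psi_n-F(x^*)$. If $e_n=0$ for some large $n$, then $(x_n)$ is eventually constant. So let $e_n>0$, and set $\psi(t)=2\varphi(t/2)+\sqrt t$.

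By (H2), either $e_n\le2CD_n^2$ or $F(x_n)-F(x^*)\ge e_n/2$. In the second case, if $n$ is large and $\|x_n-x^*\|<r$, then $\varphi'(e_n/2)\|\xi_n\|\ge1$. In both cases $\psi'(e_n)D_n\ge1/C$. The concavity of $\psi$ and (H1) now give $\|d_{n+1}\|^2\le CD_n(\psi(e_n)-\psi(e_{n+1}))$, and hence
$$\|d_{n+1}\|\le\frac{D_n}{2(K+1)}+C\big(\psi(e_n)-\psi(e_{n+1})\big).$$
If $p$ is large and $x_p,\dots,x_{p'}$ lie in the ball, summation gives
$$\sum_{n=p}^{p'}\|d_{n+1}\|\le D_p+2C\psi(e_p).\tag{33}$$
Choose a large $p$ with $\|x_p-x^*\|+D_p+2C\psi(e_p)<r$. By induction, the sequence never leaves the ball after the index $p$. So it has finite length and converges to $x^*$.

If the exponent is $\theta\in[\frac12,1)$, the same two cases give $e_n^{2\theta}\le CD_n^2\le C'(e_{n-K-1}-e_n)$ for large $n$. By [3, Lemma 15], a positive sequence that decreases to zero and satisfies such an inequality decays geometrically if $\theta=\frac12$, and is $O(n^{-1/(2\theta-1)})$ if $\theta>\frac12$. Finally, (H2) and (33) give $|F(x_n)-F(x^*)|\le Ce_{n-K-1}$ and $\|x_n-x^*\|\le Ce_{n-K-1}^{1-\theta}$. ∎

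*Proof of Lemma 6.* On $\mathbb T$ we have $|\operatorname{Im}R(w)|\le C_R|1-w|$ and $|\operatorname{Im}w^j|\le|j||1-w|$. Therefore
$$\frac{\operatorname{Re}(R(w)(1-w^j))}{|1-w|^2}=\operatorname{Re}R(w)\,\frac{|1-w^j|^2}{2|1-w|^2}+O(|j|),\tag{34}$$
with a constant depending only on bounds for the degree and the coefficients of $R$.

**Step I. Strict inequalities.** Replace $V$ by $V-2\varepsilon w$. This adds $2\varepsilon[1]$ to $\Phi_f$. By (34) and (12), it changes $\Phi_g$ by at most $C\varepsilon[1]$, where $C$ depends only on the fixed data.

Next replace $\ell_0$ by $\ell=\ell_0+\Lambda\varepsilon$. On $\mathbb T$ this adds to $R_g$ a real function that is at least $\frac12\Lambda\varepsilon|Z|^2$. So $\Phi_g$ increases by at least $\frac12\Lambda\lambda\varepsilon[1]$. For a suitable $\Lambda$ we now have
$$\Phi_f(j),\ \Phi_g(j)\ge\varepsilon[1](j)\ge\tfrac12\varepsilon\mu(\{1\})j^2.$$
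Dividing by $j^2$ and letting $j\to\infty$ shows that $R_f(1)>0$ and $R_g(1)>0$.

**Step II. Closing the orbit.** Let $N$ be a large multiple of the orders of all points of $\operatorname{supp}\mu$. Move the atom at $1$ to $e^{2\pi i/N}$. For this atom only, replace $V$ by $V+c(w-1)/\mu(\{1\})$. Let $\tilde\Phi_f$ and $\tilde\Phi_g$ be the resulting sums over all atoms, without the terms $\pm cj$. They are $N$-periodic.

By (11), for each fixed $j$ they converge to $\Phi_f(j)$ and $\Phi_g(j)$ as $N\to\infty$. The atoms that were not moved contribute a bounded amount. By (34), the moved atom contributes at least $j^2/C-C|j|$ for $|j|\le N/2$, uniformly for large $N$. Hence, for large $N$, both functions are positive at every $j\notin N\mathbb Z$.

**Step III. The functions.** Use one complex coordinate for each atom $w$, or one real coordinate if $w=-1$. If the atom has mass $m_w$, define the corresponding coordinates of $x_n$ and $v_n$ by
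$$x_n^{(w)}=\frac{\sqrt{m_w}}{|1-w|}w^n,\qquad v_n^{(w)}=V(w)x_n^{(w)},$$
with the polynomial $V$ assigned to that atom. All $x_n$ have the same norm. For $p_n=x_{n-1}+\alpha d_{n-1}-v_{n-1}$ we get
$$\langle p_n,x_n-x_{n+j}\rangle=\tilde\Phi_f(j).$$
So $x_n$ is the unique point of the orbit nearest to $p_n$.

Put $z_n=x_n+\beta d_n$ and $a_n=(\ell z_n+v_n)/(2\ell)$. Then
$$\langle z_n-a_n,a_n-a_{n-j}\rangle=\frac{\tilde\Phi_g(j)}{2\ell}\ge0.$$
Thus $a_n$ is the projection of $z_n$ onto the polytope $P=\operatorname{conv}\{a_i:i\in\mathbb Z\}$. Following the use of squared distances to polytopes in [5], define
$$g(z)=\tfrac\ell2\|z\|^2-\ell\operatorname{dist}(z,P)^2.$$
This function is semi-algebraic. Its gradient $\ell(2\operatorname{proj}_P-I)$ is $\ell$-Lipschitz, and $\nabla g(z_n)=v_n$. ∎

*Proof of Lemma 7.* Let $(\bar x_n)$ and $\bar g$ form the $\ell'$-cycle, and let $f$ be the indicator function of $\{\bar x_n:n\in\mathbb Z\}\times\{0\}$. If $\beta\ne-1$, put $\zeta=\bar x_0$. If $\beta=-1$, define $\zeta$ by $(1+\alpha)(\bar x_1-\zeta)=\bar x_2-\bar x_1$.

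Choose a semi-algebraic $C^2$ function $\phi$ on $\mathbb R^{m+1}$ with $\nabla\phi(0)=(\zeta-\nabla\bar g(\zeta)-\bar x_1,0)$. Let it be supported in a ball around $0$ whose radius is less than $1$, and also less than $|1+\beta|$ if $\beta\neq-1$. Put
$$g(x,t)=\bar g(x)+T\phi\Big(\frac{x-\zeta}T,\frac{t-T}T\Big).$$
The Hessian of the added term is $O(1/T)$, so $\nabla g$ is $\ell$-Lipschitz for large $T$.

Start from $x_{-1}=x_0=(\zeta,T)$. Then $x_1=(\bar x_1,0)$. If $\beta\ne-1$, the last coordinate of $z_1$ is $-\beta T$, so the added term vanishes near $z_1$ and $x_2=(\bar x_2,0)$. If $\beta=-1$, then $z_1=x_0$, and the choice of $\zeta$ again gives $x_2=(\bar x_2,0)$. All later points $z_n$ have last coordinate zero, where the added term vanishes. Hence $x_n=(\bar x_n,0)$ for all $n\ge1$, and each minimizer is unique. ∎
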